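# Scale Collapse in Bayesian Structural Equation Models under Independent Loading Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian structural equation models (SEMs) are routinely fitted by fixing one marker loading per factor and giving the other loadings independent diffuse priors. We show that the resulting posterior undergoes a discontinuous transition, even when the model is strongly identified. For recursive SEMs with $n$ subjects and order $p$ pure indicators per factor, we derive the large-deviation law of the factor scales under a broad class of priors. When $p$ is proportional to $n$, every independent prior in the class is inconsistent for some true loadings. Under the default $\mathrm N(0,10^2)$ prior, a factor variance can jump to about 2% of its true value as $n/p$ crosses an explicit threshold. Weak measurement brings on this collapse while $p$ is still much smaller than $n$, and credible intervals lose their coverage once $p$ reaches order $\sqrt n$. We construct an approximation that needs one scalar integration per factor and is asymptotically exact on both sides of the transition. Finally, we prove that one shared scale hyperparameter per factor removes the transition and gives calibrated, oracle-efficient inference, even when $p$ is any fixed power of $n$.

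## 1 Introduction

Let $\eta_k\in\mathbb R^n$ hold the scores of $n$ subjects on the $k$th of $q$ latent variables. Each latent variable is measured by a *marker* $y_k\in\mathbb R^n$, whose loading is fixed at one, and by $p_k$ further indicators forming the columns of $Y_k$. A recursive structural equation model (SEM) with pure indicators is

$$
y_k=\eta_k+e_k,\qquad Y_k=\eta_k\lambda_k^\top+E_k,\qquad \eta_k=\sum_{l\in\mathrm{pa}(k)}B_{kl}\eta_l+\zeta_k, \tag{1}
$$

where $\mathrm{pa}(k)$ is the parent set in a given acyclic graph. All errors are independent centred Gaussians. Their variances are $\theta_k$ for $e_k$, the diagonal entries $\theta_{ki}$ of $\Theta_k$ for the columns of $E_k$, and $\psi_k$ for $\zeta_k$. We write $y$ for all the data, $\vartheta$ for all the parameters, and $\Pi(\cdot\mid y)$ for the posterior. The default in blavaan is to give the free loadings independent $\mathrm N(0,10^2)$ priors (Merkle et al., 2021).

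Jamil and Rue (2026) approximate SEM posteriors by scanning along straight lines through the joint mode, with a linearised volume correction. In their simulations the method is accurate as factors are added, but fails under weak measurement. The error falls mainly on the variance of the weakly measured factor, and many of their Markov chain Monte Carlo (MCMC) runs fail as well. They attribute this to a lack of information in the data, and conclude that accuracy declines gradually and is governed by identification rather than dimension.

We show that a different mechanism can move a factor variance abruptly, with no loss of identification. Multiplying $\eta_k$ by $s$ and dividing $\lambda_k$ by $s$ affects the fit of the marker alone, but multiplies volume in the space of loadings by $|s|^{-p_k}$. A single indicator must therefore hold the scale in place against a volume effect contributed by all the others.

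Our main result, Theorem 3.2, determines the outcome through an explicit function of one variable. It implies that no independent prior in a broad class is consistent throughout the parameter space. For a $\mathrm N(0,\tau^2)$ prior with large $\tau$, it shows that the scale collapses when the marker's likelihood-ratio statistic falls below roughly $2p_k\log\tau$. Theorem 4.1 then gives a fast approximation to the structural posterior that is valid in both phases, and Corollary 4.2 shows how to restore calibration.

The number of factors is fixed throughout. We omit intercepts, since integrating them out under flat priors only replaces $n$ by $n-1$. Cross-loadings and residual covariances are not treated.

Section 2 sets out the assumptions. Section 3 establishes the transition, and Section 4 treats approximation and coverage. Sections 5 and 6 discuss related work and conclude. The longer proofs are in the appendices.

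## 2 Preliminaries

### 2.1 Priors and Regularity Conditions

The residual and disturbance standard deviations have independent $\Gamma(a,\beta)$ priors, and the $B_{kl}$ have independent $\mathrm N(0,\tau_B^2)$ priors. We compare two priors for the loadings, each independent across factors.

- **(I) Independent.** The $\lambda_{ki}$ are independent with density $g$.
- **(S) Shared scale.** Given $\tau_k\sim h$, the $\lambda_{ki}/\tau_k$ are independent with a symmetric density $g$.

We assume that $g>0$, that $(\log g)''$ is bounded, and that $g(\lambda)=O(|\lambda|^{-1-\nu})$ at infinity for some $\nu>0$. This covers normal, logistic, and Student-$t$ priors. The density $h$ is positive and continuous on $(0,\infty)$, with $\tau^{q+1}h(\tau)$ bounded; any gamma density qualifies. Except in Section 3.4, the priors do not depend on $n$.

The data follow (1) with a parameter $\vartheta^0$ that may depend on $n$. Let $\sigma_k$ be the true standard deviation of factor $k$, let $R^0$ be the true factor correlation matrix, and let $\rho_k=\sigma_k^2/\theta_k^0$ be the marker's signal-to-noise ratio. For a constant $K$ and sequences $p$ and $\varepsilon\in(0,1]$, we assume the following.

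- **(A1)** The quantities $p_k/p$, $\sigma_k/\varepsilon$, $|\lambda_{ki}^0|$, $\theta_k^0$, $\theta_{ki}^0$, and the eigenvalues of $R^0$ lie in $[1/K,K]$.
- **(A2)** As $n\to\infty$, $p\le n^K$ and $\min(n,p)\,\varepsilon^2/\log n\to\infty$.

Ordinary measurement corresponds to $\varepsilon=1$, and weak measurement to $\varepsilon\to0$. In both cases the signal $n\varepsilon^2$ in each indicator diverges and the composite reliability of each factor tends to one, so identification is strong.

The symbols $o_P$ and $O_P$ refer to the joint law of the data and one draw from the posterior. Positive constants $c,C$ do not depend on $n$ and may change between uses. For matrices, $\|\cdot\|$ is the operator norm.

### 2.2 Transfer From Prior to Posterior

Let $\mathbb P$ be the joint law of $(\vartheta,\eta,y)$ when $\vartheta$ is drawn from the prior. The next lemma is a form of the standard evidence bound of Ghosal et al. (2000).

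**Lemma 2.1 (Transfer of Rare Events).** *There is $C_0$ such that, if $M\ge C_0p\log n$ and $\mathbb P(A)\le e^{-3M}$, then $\Pi(A\mid y)\le e^{-M}$ with probability tending to one under $\vartheta^0$.*

*Proof.* Consider a cube of side $n^{-C}$ about the true loadings, coefficients, and standard deviations. It has prior mass $e^{-O(p\log n)}$. The true covariance matrix has eigenvalues at least $1/K$, so for large $C$ the $n$-sample Kullback–Leibler divergence is at most one on the cube. The log-likelihood ratio there has absolute mean at most three. Jensen's inequality gives $\pi(y)\ge e^{-M}\pi(y\mid\vartheta^0)$ with probability tending to one. The expectation of $\Pi(A\mid y)$ over this event is at most $e^M\mathbb P(A)$, and Markov's inequality finishes the proof. ∎

We also use two facts about an $n\times d$ standard Gaussian matrix $W$ (Vershynin, 2012):

$$
\Pr(\|W\|>\sqrt n+\sqrt d+t)\le e^{-t^2/2},\qquad \|W^\top W/n-I\|=O_P\big(\sqrt{d/n}+d/n\big).
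$$

## 3 Posterior of the Latent Scales

### 3.1 Scale Path

We separate each factor's scale from the quantities that rescaling leaves unchanged. Write

$$
\eta_k=\sqrt n\,r_ku_k,\qquad \lambda_k=b_k/r_k,\qquad B_{kl}=\tilde B_{kl}\,r_k/r_l,\qquad \psi_k=r_k^2\tilde\psi_k, \tag{2}
$$

where $r_k\ne0$ and $u_k$ lies in a chosen hemisphere of the unit sphere. Varying $r_k$ alone traces the *scale path*. Put

$$
R_{kl}=u_k^\top u_l,\qquad m_k=\frac{u_k^\top y_k}{\sqrt n},\qquad \hat\theta_k=\frac{\|y_k\|^2}n-m_k^2,\qquad \chi_k=\frac{\|y_k-\eta_k\|^2}{\theta_k}.
$$

Let $\pi_R$ be the regression posterior under which, independently over $k$ and with $P=\mathrm{pa}(k)$,

$$
\frac{n(1-R_{kP}R_{PP}^{-1}R_{Pk})}{\tilde\psi_k}\sim\chi^2_{n-a-|P|},\qquad \tilde B_{kP}^\top\mid\tilde\psi_k\sim\mathrm N\Big(R_{PP}^{-1}R_{Pk},\ \frac{\tilde\psi_k}nR_{PP}^{-1}\Big).
$$

**Lemma 3.1 (Conditional Law Along the Scale Path).** *Under prior (I), given $(u,b)$ with $R\succ0$, the posterior density of $(r,\tilde B,\tilde\psi,\chi)$ is proportional to*

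$$
\omega\;\pi_R(\tilde B,\tilde\psi)\prod_{k=1}^q\chi^2_{n-a}(\chi_k)\,|r_k|^{d_k}\,\mathcal M_k(r_k)\,\mathcal L_k(r_k), \tag{3}
$$

*where*

$$
\mathcal M_k(r)=\Big\{1+\frac{(r-m_k)^2}{\hat\theta_k}\Big\}^{-(n-a)/2},\qquad \mathcal L_k(r)=\prod_{i=1}^{p_k}\frac1{|r|}\,g\Big(\frac{b_{ki}}r\Big).
$$

*Here $d_k$ is $a-1$ plus the number of parents of $k$ minus its number of children, and*

$$
\omega=\exp\Big\{-\beta\sum_k(\psi_k^{1/2}+\theta_k^{1/2})-\sum_{k,l}B_{kl}^2/(2\tau_B^2)\Big\}\le1.
$$

*Proof.* The likelihood of $Y_k$ depends only on $(u_k,b_k,\Theta_k)$. The structural density contributes $|r_k|^{-n}$, and polar coordinates contribute $|r_k|^{n-1}$. The prior of $\psi_k^{1/2}$ contributes $|r_k|^a$ with its Jacobian, each $B_{kl}$ contributes $|r_k/r_l|$, and the loadings contribute $\mathcal L_k$. Finally, $\|y_k-\eta_k\|^2=n\{\hat\theta_k+(r_k-m_k)^2\}$, so replacing $\theta_k$ by $\chi_k$ yields $\mathcal M_k$ and the $\chi^2$ density. The remaining factors form $\pi_R$ and $\omega$. ∎

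### 3.2 Posterior Concentration

Define $s_k=\|\lambda_k^0\|^2/(\lambda_k^\top\lambda_k^0)$, which equals $s$ when $\lambda_k=\lambda_k^0/s$. Consistency requires $s_k\to1$. Put $N=p+n\varepsilon^2$ and

$$
J_k(s)=\frac n2\log\{1+\rho_k(s-1)^2\}+p_k\log|s|-\sum_{i=1}^{p_k}\log g(\lambda_{ki}^0/s),\qquad s\neq0. \tag{4}
$$

The three terms are the misfit of the marker, the volume effect, and the loading prior.

**Theorem 3.2 (Limit Law of the Scales).** *Assume (A1) and (A2).*

*(a) Under prior (I), $|s_k|\in[1/C,C]$ with probability tending to one, and $J_k(s_k)=\min J_k+o_P(N)$. Moreover,*

$$
\frac{\psi_k}{\psi_k^0}=s_k^2+o_P(1),\qquad B_{kl}=B_{kl}^0\frac{s_k}{s_l}+o_P(1),\qquad \Big\|\lambda_k-\frac{\lambda_k^0}{s_k}\Big\|=o_P(\sqrt p). \tag{5}
$$

*(b) Under prior (I) with $p=O(n)$, every compact interval $A\subset\mathbb R\setminus\{0\}$ of positive length satisfies*

$$
\log\Pi(s_k\in A\mid y)=-\big(\min_AJ_k-\min J_k\big)+o_P(N).
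$$

*(c) Under prior (S), if $\varepsilon=1$ or $p=O(n\varepsilon^2)$, then (5) holds with $s_k=1+o_P(1)$.*

The slope of $J_k$ at the truth is

$$
D_k=J_k'(1)=\sum_{i=1}^{p_k}\big\{1+\lambda_{ki}^0(\log g)'(\lambda_{ki}^0)\big\}.
$$

For a diffuse prior it is close to $p_k$.

**Corollary 3.3 (Inconsistency of Independent Priors).** *Under prior (I), suppose that $p\ge cn\varepsilon^2$ and $|D_k|\ge cp$. Then $\Pi(|s_k-1|\le c'\mid y)\to0$ in probability for some $c'>0$. For every $g$, there are true loadings with $|D_k|\ge cp$ for some $c>0$.*

*Proof.* Here $N\asymp p$ and $J_k''=O(p)$ near one. Hence $J_k$ exceeds its minimum by a multiple of $p$ on a neighbourhood of one, and Theorem 3.2(a) applies. For the last claim, take all true loadings equal to a sufficiently small nonzero constant. ∎

### 3.3 Discontinuous Collapse

Now let $g$ be the $\mathrm N(0,\tau^2)$ density, fix $k$, and suppose that

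$$
\rho_k\to\rho\in[0,\infty),\qquad \frac{\tau\sqrt{p_k}}{\|\lambda_k^0\|}\to T,\qquad \frac{n\log(1+\rho_k)}{p_k}\to\kappa\in(0,\infty).
$$

Thus $T$ is the prior standard deviation relative to a typical loading. The constant $\kappa$ is the limiting likelihood-ratio statistic for regressing the marker on its factor, per free loading. Up to an additive constant, $2J_k/p_k$ converges locally uniformly to

$$
F(s)=\kappa\,\varphi(s)+2\log|s|+\frac1{T^2s^2},\qquad \varphi(s)=\frac{\log\{1+\rho(s-1)^2\}}{\log(1+\rho)}, \tag{6}
$$

with $\varphi(s)=(s-1)^2$ when $\rho=0$.

**Proposition 3.4 (Scale Collapse).** *Let $T\ge8$. The posterior of $s_k$ concentrates on the minimisers of $F$. There is a threshold $\kappa^*=\kappa^*(T,\rho)\in(0,\infty)$ such that these minimisers lie*

- *in $[1/T,\,2/T]$ if $\kappa<\kappa^*$;*
- *in $(0.44,\,1)$ if $\kappa>\kappa^*$.*

*As $T\to\infty$, $\kappa^*=2\log T-1+o(1)$ uniformly in $\rho$.*

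By (5), the collapsed variance is at most $4/T^2$ of its true value, and the loadings are inflated to the order of the prior standard deviation. The transition occurs at $p\asymp n\varepsilon^2$, so under weak measurement it needs far fewer indicators than subjects. Table 1 gives some values.

**Table 1.** Numerical evaluation of (6) for $\tau=10$ and unit true loadings. The last two columns give the limit of $\psi_k/\psi_k^0$ on either side of the critical ratio.

| Standardised marker loading | Critical $n/p_k$ | Just above | Just below |
|---|---|---|---|
| 0.8 | 3.9 | 0.67 | 0.014 |
| 0.5 | 14.3 | 0.48 | 0.018 |
| 0.3 | 44 | 0.43 | 0.020 |

A sampler can miss the collapse for exponentially long.

**Corollary 3.5 (Metastability).** *In Proposition 3.4, suppose that $\kappa<\kappa^*$ and $F'(0.44)<0$. There is $c>0$ such that the following holds with probability tending to one. Any Markov chain that preserves the posterior, changes $s_k$ by less than $c$ per step, and starts from $\Pi(\cdot\mid y,\ 0.44+c\le s_k\le1)$ reaches $\{s_k<0.44\}$ within $e^{cp}$ steps with probability at most $e^{-cp}$.*

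For fixed $\rho$, the hypotheses hold on an interval of $\kappa$ of length $2\log T-O(1)$.

### 3.4 Short Scales and Mode-Anchored Profiling

With a fixed number of indicators, a sufficiently diffuse prior produces the same transition. In this regime we can also determine what the method of Jamil and Rue (2026) sees. For parameter $j$, it fits a curve to

$$
h_j(t)=\log\pi(\vartheta^*+tv_j\mid y)+t\gamma_j',\qquad |t|\le4.
$$

Here $\vartheta^*$ is the joint mode with variances on the log scale, $v_j$ is a one-standard-deviation step along the conditional mean path, and $\gamma_j'$ is the volume slope.

**Proposition 3.6 (Undetected Collapse).** *Let $q=1$, fix $p=p_1\ge2$ with $p>a$, and fix $\vartheta^0$ with nonzero loadings and positive variances. Let $\varrho^2$ be the population squared multiple correlation of the marker with the other indicators, and put $\mathcal I=-\frac12\log(1-\varrho^2)$. Give the loadings independent $\mathrm N(0,\tau^2)$ priors, with $n^{-1}\log\tau\to\gamma\in(0,\infty)$.*

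*If $(p-a)\gamma<\mathcal I$, then $\psi_1=\psi_1^0+o_P(1)$. If $(p-a)\gamma>\mathcal I$, then $\psi_1=o_P(1)$. In both cases $\vartheta^*\to\vartheta^0$ in probability, and for every $j$,*

$$
\sup_{|t|\le4}\big|h_j(t)-h_j(0)+t^2/2\big|=O_P(n^{-1/2}).
$$

In the collapsed case, every scan describes an asymptotically Gaussian marginal in a region whose posterior mass tends to zero.

## 4 Approximation, Accuracy, and Calibration

### 4.1 Scale-Path Approximation

Lemma 3.1 suggests scanning the whole scale path, where the volume term is known exactly. It remains to estimate $(R,m,b)$. Split the columns of $Y_k$ into halves $Y_{k1}$ and $Y_{k2}$, and define

$$
z_{kj}=\frac{Y_{kj}Y_{kj}^\top y_k}{\|Y_{kj}^\top y_k\|^2},\qquad \hat u_k=\frac{z_{k1}+z_{k2}}{2(z_{k1}^\top z_{k2})^{1/2}}. \tag{7}
$$

The denominator is a split-half correction for attenuation. The approximation $\tilde\Pi$ to the posterior of $(B,\psi)$ is defined in three steps.

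1. **Summaries.** Replace $m_k$ by $\hat m_k=\hat u_k^\top y_k/\sqrt n$, including within $\hat\theta_k$, and $b_k$ by $\hat b_k=Y_k^\top\hat u_k/\sqrt n$. Let $\hat R$ have unit diagonal and off-diagonal entries $\hat u_k^\top\hat u_l$.
2. **Scales.** Draw the $r_k$ independently, with density proportional to $\mathcal M_k\mathcal L_k$ under (I) and to $\mathcal M_k$ under (S).
3. **Structure.** Independently draw $(\tilde B,\tilde\psi)\sim\pi_{\hat R}$, and rescale by (2).

This takes $O(np)$ operations and one scalar integration per factor. No joint mode or Hessian is needed. The construction is well defined with probability tending to one.

**Theorem 4.1 (Accuracy in Both Phases).** *Assume (A1) and (A2) with $\varepsilon=1$. Suppose that either the prior is (S), or the prior is (I) with $g$ normal, $p=O(n)$, and, for some points $s_k^*$,*

$$
J_k(s)\ge J_k(s_k^*)+cn\min\{(s-s_k^*)^2,1\}\quad\text{for all }s\neq0\text{ and all }k. \tag{8}
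$$

*Then the total variation distance between $\tilde\Pi$ and the marginal posterior of $(B,\psi)$ tends to zero in probability.*

Condition (8) excludes ties and degenerate minima. It holds automatically when $p=o(n)$, because the first term of (4) then dominates.

### 4.2 Coverage of Credible Intervals

Consider an oracle who observes the markers and the true factor scores, each score vector up to an unknown multiplier. Let $(\hat B,\hat\psi)$ be the oracle's maximum likelihood estimator, and let $\Omega/n$ be its asymptotic covariance.

**Corollary 4.2 (Calibration).** *Assume (A1) and (A2) with $\varepsilon=1$.*

*(a) Under prior (S), the posterior of $(B,\psi)$ is within $o_P(1)$ of $\mathrm N\{(\hat B,\hat\psi),\Omega/n\}$ in total variation. Equal-tailed credible intervals have asymptotically nominal coverage.*

*(b) Under prior (I) with $g$ normal and $p=o(n)$, the posterior of $\log\psi_k$ is asymptotically normal with variance $(2+4/\rho_k)/n$ and mean*

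$$
\log\hat\psi_k-\frac{2D_k}{n\rho_k}+o_P(p/n).
$$

*If $|D_k|\ge cp$, the coverage of the equal-tailed interval for $\psi_k$ tends to its nominal level if and only if $p=o(\sqrt n)$. It tends to zero if $p/\sqrt n\to\infty$.*

Factor correlations behave better than variances. When $g$ is a centred normal density, $s_k^*>0$, and the correlations do not depend on $|r_k|$. Under the conditions of Theorem 4.1 they keep their oracle posterior even after collapse.

## 5 Discussion

### 5.1 Contrast With Earlier Work on Loading Priors

The closest precedent is Ma and Liu (2022). For factor models with unit-variance factors and many more variables than subjects, they identified an inflation of the loadings under independent priors. They proved divergence as the prior becomes increasingly diffuse, and obtained consistency by constraining the factor scores to be orthonormal up to scale. The volume effect is the same as here. Theorem 3.2 adds the exact limit for a fixed prior in a marker-identified structural model. The discontinuity, its occurrence with $p\ll n$, and the results of Section 4 are, to our knowledge, new.

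It is known that identification constraints interact with priors (Chan et al., 2018; Graves & Merkle, 2022; Merkle et al., 2023), and Smid and Winter (2020) document unstable small-sample SEM fits under default priors. Proposition 3.6 is a counterpart, in an estimation problem, of the paradox of Bartlett (1957). The $\sqrt n$ threshold parallels that for profile likelihood with incidental parameters (Sartori, 2003).

Several ingredients are also established. The scale path is a group move in the sense of Liu and Sabatti (2000). Shared-scale loading priors appear in Ghosh and Dunson (2009). Estimating the structural model from measurement summaries is the strategy of Rosseel and Loh (2024).

### 5.2 Contrast With Laplace Approximations

General results on high-dimensional Laplace approximation assume that the posterior concentrates near its mode and that the dimension is $o(n)$ (Katsevich & Katsevich, 2026; Tang & Reid, 2021). Theorem 4.1 needs neither assumption.

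Our results also bear on the experiments of Jamil and Rue (2026). Their dimension scenario adds four-indicator factors, so it does not vary the $p_k$ that enters (4). Their weak-measurement scenario has $n/p_k=25$, which Table 1 places on the collapsed side at loading 0.3. That is where they report their largest error, and it occurs in the factor variance. With only three free loadings, this agreement is suggestive rather than a consequence of our theorems. Corollary 3.3 does show that the Student-$t$ priors they suggest, if placed independently on the loadings, would not remove the inconsistency.

### 5.3 Limitations

The results are asymptotic, and we report no simulations. Condition (A1) excludes zero residual variances and collinear factors. Theorem 4.1 is proved only for $\varepsilon=1$ and excludes the transition point itself. The failure of mode-anchored profiling is proved only in the setting of Proposition 3.6, where the prior widens with $n$.

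## 6 Conclusion

Under marker identification, independent loading priors carry information about the scale of a factor, and that information grows with the number of indicators. Making them more diffuse can collapse the posterior of a strongly identified model. The scale path gives a one-dimensional description of this effect and an asymptotically exact way to compute it. Giving each factor's loadings a shared unknown scale removes the effect and restores efficient, calibrated inference.

## A Proof of Theorem 3.2 (Limit Law of the Scales)

Write $f_k=\eta_k^0/\sigma_k$, $\bar f_k=f_k/\|f_k\|$, and $x_k=\sigma_k\lambda_k^0$, so that $Y_k=f_kx_k^\top+E_k^0$. In (2), choose the hemisphere $u_k^\top f_k\ge0$.

For $j=1,2$, let $x_{kj}$ be $x_k$ with the entries outside half $j$ set to zero, and put $w_{kj}=x_{kj}/\|x_{kj}\|^2$. Then $\|w_{kj}\|^2\asymp1/(p\varepsilon^2)$, and the composite $Y_kw_{kj}$ is $f_k$ plus independent noise of variance $o(1)$.

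We work on the event that $\|E_k^0\|\le C(\sqrt n+\sqrt p)$ and that all sample second moments among the observed columns, the composites, and the $f_k$ are within $C\sqrt{\log n/n}$ of their expectations. Its probability tends to one by Section 2.2, Bernstein's inequality, and a union bound.

For parts (a) and (c), take $M=C_0p\log n$ and let $L$ be a large constant. For part (b), take $M=C_0N\log n$ and let $L\to\infty$ sufficiently slowly. In both cases (A2) gives

$$
\delta^2:=\frac{L(n+M)}{np\varepsilon^2}\to0,\qquad \Delta^2:=\frac{LM}{np\varepsilon^2}\to0,\qquad n\Delta^2=o(N). \tag{A.1}
$$

**Step 1: Residual variances.** Condition on $\eta$, and also on the $\tau_k$ under (S). The pairs $(b_{ki},\theta_{ki})$ are then independent, and the prior of $b_{ki}$ is $g$ rescaled by some $\xi\neq0$. The prior probability $P_1$ that $|b_{ki}|\le1$ is at least $c\min(1,1/|\xi|)$.

For $\theta_{ki}=\theta\ge1$, the likelihood of column $i$, integrated over $b_{ki}$, is at most

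$$
\theta^{-n/2}\min(1,C\sqrt\theta/|\xi|)\le CP_1\theta^{-(n-1)/2}.
$$

On $\{|b_{ki}|\le1,\ 1\le\theta\le2\}$ the likelihood is at least $e^{-Cn}$. Taking the ratio and summing over the indicators gives

$$
\Pi\big(\max_{k,i}\theta_{ki}>L\mid y\big)\le Cp\,(C/L)^{n/2}.
$$

**Step 2: Quantities fixed along the path.** Let $v$ be any $u_l$, any observed column outside half $j$ of $Y_k$, or any composite other than $Y_kw_{kj}$. Under $\mathbb P$ and given $(\vartheta,\eta)$, the vector $v$ is independent of $E_kw_{kj}$, where $E_k=Y_k-\eta_k\lambda_k^\top$. Gaussian tail bounds show that, outside an event of $\mathbb P$-probability $e^{-3M}$,

$$
\|E_k\Theta_k^{-1/2}\|\le C\sqrt{n+M},\qquad |v^\top E_kw_{kj}|\le C\sqrt M\,\|v\|\,\|\Theta_k^{1/2}w_{kj}\|
$$

for all such $k,j,v$. These inequalities do not depend on the signs of the $u_l$, so Lemma 2.1 applies.

Combine this with Step 1. Outside a set of posterior probability at most

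$$
e^{-M}+Cp\,(C/L)^{n/2}, \tag{A.2}
$$

we have $\|u_kb_k^\top-f_kx_k^\top/\sqrt n\|\le C\delta\|x_k\|$ and

$$
\alpha_{kj}\,u_k^\top v=v^\top Y_kw_{kj}/\sqrt n+O(\Delta\|v\|),\qquad \alpha_{kj}:=b_k^\top w_{kj}. \tag{A.3}
$$

Multiplying the matrix in the first bound by $I-u_ku_k^\top$ and by $u_k^\top$ gives the first two statements below. They imply $\alpha_{kj}\to1$, and (A.3) with $v=y_k$ then gives the third:

$$
\|u_k-\bar f_k\|=O(\delta),\qquad \|b_k/\sigma_k-\lambda_k^0\|=o(\sqrt p),\qquad m_k-\sigma_k=o(\varepsilon)+O(\Delta). \tag{A.4}
$$

In particular, $R=R^0+o(1)$, $\hat\theta_k=\theta_k^0+o(1)$, and $n(m_k-\sigma_k)^2=o(N)$. We now condition on $(u,b)$ satisfying (A.4). All estimates are uniform over such values.

**Step 3: The one-dimensional density.** Put $\Lambda_k(s)=\sigma_k^{p_k}\mathcal L_k(\sigma_ks)$. Each of its $p_k$ factors is at most $C/|s|$. All but $o(p)$ of the $|b_{ki}|/\sigma_k$ exceed $1/(2K)$, and the corresponding factors are also at most $C|s|^\nu$. Hence

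$$
\Lambda_k(s)\le e^{Cp}\min(|s|,1/|s|)^{cp}. \tag{A.5}
$$

On compact subsets of $\mathbb R\setminus\{0\}$, the function $\log\Lambda_k$ and its first two derivatives are $O(p)$. Since $|(\log g)'(\lambda)|\le C(1+|\lambda|)$, the Cauchy–Schwarz inequality shows that replacing $b_k/\sigma_k$ by $\lambda_k^0$ changes $\log\Lambda_k$ by $o(p)$ there. Replacing $(m_k,\hat\theta_k)$ by $(\sigma_k,\theta_k^0)$ changes $\log\mathcal M_k(\sigma_ks)$ by $o(N)$. Therefore, uniformly on compact sets,

$$
\log\{|s|^{d_k}\mathcal M_k(\sigma_ks)\Lambda_k(s)\}=-J_k(s)+o(N). \tag{A.6}
$$

The expression in braces has integral at least $e^{-Cp}$ over $[1/2,2]$. Indeed, if $n\varepsilon^2\le p$, then $\mathcal M_k\ge e^{-Cp}$ throughout this interval. Otherwise $m_k/\sigma_k=1+o(1)$, and $\mathcal M_k\ge c$ on a subinterval of length $n^{-1/2}\ge e^{-p}$.

**Step 4: Parts (a) and (b).** Let $Q$ be the product law obtained by deleting $\omega$ from (3). By Step 3 and $\mathcal M_k\le1$, it gives probability at least $1-e^{-p}$ to the event that every $|r_k|/\sigma_k$ lies in $[1/C,C]$, for a large $C$. Also, under $Q$,

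$$
\chi_k/n\to1,\qquad \tilde B_{kl}-B_{kl}^0\sigma_l/\sigma_k\to0,\qquad \tilde\psi_k-\psi_k^0/\sigma_k^2\to0
$$

in probability. Thus $\mathrm E_Q(\omega\mid r)\ge c$ when the $r_k/\sigma_k$ lie in a compact subset of $\mathbb R\setminus\{0\}$. As $\omega\le1$, the conditional posterior is at most $CQ$ everywhere, and its $r$-marginal is at least a constant times that of $Q$ on such sets.

We have $J_k(1)\le Cp$ and, as in (A.5), $J_k(s)\ge-Cp+cp\,|\log|s||$. Hence the minimisers of $J_k$ lie in a fixed compact subset of $\mathbb R\setminus\{0\}$. On such sets $J_k'=O(N)$, so

$$
\log\int_Ae^{-J_k}=-\min_AJ_k+O(\log N).
$$

Finally, (A.4) gives $s_k=(r_k/\sigma_k)\{1+o(1)\}$. With (A.6) and (2), these facts prove (a) and (b) conditionally on $(u,b)$.

For (a), the exceptional probability (A.2) tends to zero. For (b), $N=O(n)$, so (A.2) is eventually smaller than $e^{-CN}$ for every $C$. The conditioning can therefore be removed.

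**Step 5: Part (c).** Either hypothesis gives $m_k/\sigma_k\to1$. Write $s=r_k/\sigma_k$ and replace $\tau_k$ by $\xi=\tau_k|s|$. As $g$ is symmetric, the calculation of Lemma 3.1 gives (3) with the factor in $r_k$ replaced by

$$
|s|^{d_k-1}h(\xi/|s|)\,\mathcal M_k(\sigma_ks)\Lambda_k(\xi)=H(\xi/|s|)\,\big\{|s|^{d_k+q}\mathcal M_k(\sigma_ks)\big\}\big\{\xi^{-q-1}\Lambda_k(\xi)\big\}. \tag{A.7}
$$

Here $H(\tau)=\tau^{q+1}h(\tau)$ is bounded, positive, and continuous, and $d_k+q>0$. Let $Q$ be the product law obtained by deleting $\omega$ and the factors $H$.

Under $Q$, (A.5) confines $\xi$ to a compact subset of $(0,\infty)$ with probability tending to one. The function $\mathcal M_k$ is a Student kernel with scale of order $n^{-1/2}=o(\sigma_k)$, so $r_k=m_k+O_P(n^{-1/2})$. As in Step 4, the conditional posterior is at most $CQ$. This proves (c). ∎

## B Proofs of Proposition 3.4 (Scale Collapse) and Corollary 3.5 (Metastability)

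Here $N\asymp p=O(n)$, so Theorem 3.2(a) gives concentration on the minimisers of $F$. For $s>0$ we have $F(-s)>F(s)$. Also $F'<0$ on $(0,1/T]$ and $F'>0$ on $[1,\infty)$. All minimisers therefore lie in $(1/T,1)$, where

$$
F'(s)=|\varphi'(s)|\{\Gamma(s)-\kappa\},\qquad \Gamma(s)=\frac{\log(1+\rho)}\rho\cdot\frac{\{1-(Ts)^{-2}\}\{1+\rho(1-s)^2\}}{s(1-s)}.
$$

The first ratio is read as one when $\rho=0$. Differentiation gives

$$
\frac{s\Gamma'(s)}{\Gamma(s)}\le\frac2{T^2s^2-1}-1+\frac s{1-s}.
$$

The right side is convex in $s$. For $T\ge8$ it is nonpositive at $s=2/T$ and below $-0.03$ at $s=0.44$. Every stationary point in $(2/T,0.44]$ is therefore a strict local maximum.

Consider $\min_{[0.44,1]}F-\min_{[1/T,2/T]}F$ as a function of $\kappa$. It is continuous, positive at zero, and negative for large $\kappa$. It is strictly decreasing because $\varphi$ is strictly decreasing on $(0,1)$. Its unique zero is $\kappa^*$.

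For the expansion, concavity of the logarithm gives $(1-s)^2\le\varphi(s)\le1$ on $[0,1]$. When $\kappa\asymp\log T$, it follows that

$$
\min_{[1/T,2/T]}F=\kappa-2\log T+1+O(\kappa/T),\qquad \min_{[0.44,1]}F=O(1/\kappa),
$$

uniformly in $\rho$. Comparing the two gives $\kappa^*=2\log T-1+o(1)$.

For the corollary, put $A_0=[0.44,0.44+c]$ and $A_1=[0.44+c,1]$. Since $F'(0.44)<0$, Theorem 3.2(b) gives

$$
\Pi(s_k\in A_0\mid y)/\Pi(s_k\in A_1\mid y)\le e^{-2cp}
$$

for small $c$, with probability tending to one. By invariance, this ratio bounds the probability that the chain is in $A_0$ at any given step. The chain must visit $A_0$ to pass below $0.44$, and a union bound finishes the proof. The condition $F'(0.44)<0$ means $\kappa>\Gamma(0.44)$, and $\Gamma(0.44)$ is bounded in $T$. ∎

## C Proof of Proposition 3.6 (Undetected Collapse)

In this appendix, put $\sigma=\psi_1^{1/2}$ and $x=\sigma\lambda_1$. Let $S$ be the sample second-moment matrix and $\Sigma$ the model covariance. The likelihood is proportional to $e^{-n\mathcal D}$, where $\mathcal D=D_{\mathrm{KL}}\{\mathrm N(0,S)\,\|\,\mathrm N(0,\Sigma)\}$.

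Allow $\sigma$ and the residual variances to be zero. The sublevel sets of $\mathcal D$ in these coordinates are then compact, and $\mathcal D$ converges uniformly on them to its population version. That version vanishes only at the truth, since there are at least three indicators with nonzero loadings. At $\sigma=0$ the marker is independent of the other indicators. The minimum there is their mutual information $\mathcal I$, attained at the product of the true marginal laws.

The largest eigenvalue of $\Sigma$ is at least $\|x\|^2$, so $e^{-\mathcal D}\le C/(1+\|x\|)$ and

$$
e^{-n\mathcal D}\le C(1+\|x\|)^{-p-1}e^{-(n-p-1)\mathcal D}.
$$

Given $\sigma\ge c$, the prior density of $x$ is at most $C\tau^{-p}$. Since $p>a$, its marginal prior density is at most

$$
C\int_0^\infty\sigma^{a-1}(\tau\sigma)^{-p}e^{-\|x\|^2/(2\tau^2\sigma^2)}\,d\sigma=C'\tau^{-a}\|x\|^{a-p}.
$$

Both bounds are integrable against $(1+\|x\|)^{-p-1}$. The unnormalised posterior mass therefore satisfies the following.

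- A set $A\subset\{\sigma\ge c\}$ has mass at most $C\tau^{-p}\exp\{-(n-p-1)\inf_A\mathcal D\}$.
- For any $c'>0$ and small enough $c$, the set $\{\sigma\le c\}$ has mass at most $C\tau^{-a}e^{-n(\mathcal I-c')}$.
- Each neighbourhood of the truth has mass at least $\tau^{-p}e^{-o_P(n)}$.
- The set $\{1/\tau\le\sigma\le2/\tau\}$ has mass at least $\tau^{-a}e^{-n\mathcal I-o_P(n)}$. Indeed, the prior variance of each $x_i$ there lies in $[1,4]$, and we may restrict to a small neighbourhood of the minimiser at $\sigma=0$.

Comparing these bounds proves the two limits for $\psi_1$.

In the working coordinates, the prior density is $\tau^{-p}$ times a uniformly bounded function that has a positive limit at $\vartheta^0$. Hence $n\mathcal D(\vartheta^*)\le n\mathcal D(\vartheta^0)+O(1)=O_P(1)$, and the mode is consistent. The parameters are smooth functions of $\Sigma$ near the truth, so the Fisher information is nonsingular. The negative Hessian of the log-posterior thus has eigenvalues of order $n$, and its third derivatives are $O_P(n)$. Both the cubic remainder along the scan and $\gamma_j'$ are then $O_P(n^{-1/2})$. ∎

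## D Proof of Theorem 4.1 (Accuracy in Both Phases)

We use Appendix A with $M=C_0p\log n$ and constant $L$. Thus $\Delta\asymp\sqrt{\log n/n}$ and $\delta^2\asymp1/p+\Delta^2$. Define the oracle summaries

$$
R_{kl}^\circ=\bar f_k^\top\bar f_l,\qquad m_k^\circ=\bar f_k^\top y_k/\sqrt n,\qquad b_k^\circ=Y_k^\top\bar f_k/\sqrt n.
$$

We show that the posterior summaries and their estimates both agree with these to sufficient precision.

**Step 1: Coordinatewise bounds.** Apply (A.3) with $(j,v)=(2,u_k)$ and $(1,Y_kw_{k2})$ to obtain $\alpha_{k1}\alpha_{k2}=1+O(\Delta)$. Taking $v=y_k$ for both values of $j$ gives $\alpha_{k1}/\alpha_{k2}=1+O(\Delta)$. Hence $\alpha_{kj}=1+O(\Delta)$.

For every observed column $v$, (A.3) now shows that $u_k^\top v/\sqrt n$ is within $O(\Delta)$ of the population covariance of $v$ with $f_k$. Applying it with $v=u_l$, and then to factor $l$ with $v=Y_kw_{k1}$, gives $R=R^0+O(\Delta)$.

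Given $\eta$ and any hyperparameters, the likelihood of $(b_{ki},\theta_{ki})$ is therefore maximised within $O(\Delta)$ of $(x_{ki},\theta_{ki}^0)$. At distance $t$ from the maximiser it is smaller by a factor of at least $e^{cn\min(t^2,1)}$. By Steps 4 and 5 of Appendix A, the prior density is bounded below near the maximiser. The normalising constant is thus at least $c/n$ times the maximum likelihood. A union bound gives

$$
\max_{k,i}\big(|b_{ki}-x_{ki}|+|\theta_{ki}-\theta_{ki}^0|\big)=O_P(\Delta). \tag{D.1}
$$

Under (I), put $t=r_k-m_k$. On the compact set of Appendix A, the log-density of $r_k$ under $Q$, relative to its value at $m_k$, lies between $-Cnt^2-Cp|t|$ and $-cnt^2+Cp|t|$. Hence $t=O_P(n^{-1/2}+p/n)$. The same bound holds under (S), by (A.7). Consequently,

$$
(r_k,B_{kl},\psi_k,\theta_k)=(\sigma_k,B_{kl}^0,\psi_k^0,\theta_k^0)+O_P(\Delta+p/n). \tag{D.2}
$$

**Step 2: Composites with random weights.** Call $w_k\in\mathbb R^{p_k}$ *regular* if it is an $O_P(1/p)$ multiple of $w^\circ+e$, where $w^\circ$ is deterministic with bounded entries and $\|e\|=O_P(\sqrt p\,\Delta)$. For regular $w_k$ and $w_l'$, and for $v$ any marker or any $f_l$,

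$$
\frac{v^\top E_k^0w_k}n=o_P(n^{-1/2}),\qquad w_k^\top\Big(\frac{E_k^{0\top}E_l^0}n-1_{\{k=l\}}\Theta_k^0\Big)w_l'=o_P(n^{-1/2}). \tag{D.3}
$$

For the first claim, $v$ is independent of $E_k^0$, so both $v^\top E_k^0w^\circ$ and $\|E_k^{0\top}v\|$ are $O_P(\sqrt{np})$. The expression is therefore $O_P\{(np)^{-1/2}+\Delta n^{-1/2}\}$. For the second, the operator-norm bound of Section 2.2 gives $O_P\{(np)^{-1/2}+n^{-1}\}$.

**Step 3: Posterior summaries.** Put $\upsilon_k=(\lambda_k^\top\Theta_k^{-1}\lambda_k)^{-1}$ and $w_k=\upsilon_k\Theta_k^{-1}\lambda_k$. By (D.1), $\upsilon_k$ is of order $1/p$ and $w_k$ is regular. As a function of $\eta_k$, the likelihood of $Y_k$ is proportional to $\exp\{-\|Y_kw_k-\eta_k\|^2/(2\upsilon_k)\}$.

Let $X$, $Z$, and $X^\circ$ be the $n\times2q$ matrices with columns $(\eta_k,y_k)$, $(Y_kw_k,y_k)$, and $(f_k,y_k)$, respectively. Let $S_X$, $S_Z$, and $S^\circ$ be their sample second-moment matrices. The model covariances of the rows satisfy $\Sigma_Z=\Sigma_X+V$, where $V$ is diagonal with entries $(\upsilon_k,0)$. By Appendix A, $\Sigma_X$ and its inverse are bounded with probability tending to one.

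Given $(\vartheta,y)$, the rows of $X$ are independent Gaussians. Their means are the rows of $ZA^\top$, where $A=I-V\Sigma_Z^{-1}=I+O_P(1/p)$, and their covariance is $V-V\Sigma_Z^{-1}V$. Therefore

$$
S_X-\Sigma_X=A(S_Z-\Sigma_Z)A^\top+O_P\{(np)^{-1/2}\}.
$$

Step 1 gives $\|S_X-\Sigma_X\|=O_P(\Delta+p/n)$. Inverting $A$, we obtain

$$
S_X=S_Z-V+O_P\{\Delta/p+1/n+(np)^{-1/2}\}=S_Z-V+o_P(n^{-1/2}).
$$

Next, $\upsilon_k=w_k^\top\Theta_kw_k=w_k^\top\Theta_k^0w_k+O_P(\Delta/p)$. By (D.3),

$$
S_Z-V=GS^\circ G+o_P(n^{-1/2}),
$$

where $G$ is diagonal with entries $(x_k^\top w_k,1)$. Each $x_k^\top w_k$ is of order one and has the sign of $r_k$. Normalising the factor columns gives

$$
R=R^\circ+o_P(n^{-1/2}),\qquad m_k=m_k^\circ+o_P(n^{-1/2}). \tag{D.4}
$$

Under (I) we also need the first two power sums of $b_k$. Put $\bar b_k=Y_k^\top u_k/\sqrt n$. Since $\bar f_k^\top(u_k-\bar f_k)=O(\delta^2)$ and $p=O(n)$,

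$$
\sqrt p\,\|\bar b_k-b_k^\circ\|=O_P(p\delta^2+\sqrt p\,\delta)=O_P(\log n).
$$

Given $(\eta,\Theta_k)$, the $b_{ki}$ are independent normals with means $\bar b_{ki}+O(1/n)$ and variances $O(1/n)$. Hence

$$
\sum_ib_{ki}^j=\sum_i(b_{ki}^\circ)^j+o_P(\sqrt n),\qquad j=1,2. \tag{D.5}
$$

**Step 4: Estimated summaries.** Each entry of $Y_k^\top y_k/n$ is $\sigma_kx_{ki}+O(\Delta)$. Thus $nz_{kj}=Y_k\hat w_j$, with $\hat w_1$ and $\hat w_2$ regular and supported on different halves. Put $\gamma_j=x_k^\top\hat w_j$. From $z_{kj}^\top y_k=1$ and (D.3),

$$
\gamma_j=\frac n{f_k^\top y_k}+o_P(n^{-1/2}),\qquad nz_{k1}^\top z_{k2}=\gamma_1\gamma_2\frac{\|f_k\|^2}n+o_P(n^{-1/2}).
$$

It follows that $\hat u_k=\{1+o_P(n^{-1/2})\}\bar f_k+E_k^0\hat w/\sqrt n$, where $\hat w$ is a sum of two regular vectors. By (D.3), $\hat R$ and $\hat m_k$ satisfy (D.4). When $p=O(n)$, we also have

$$
\|\hat b_k-b_k^\circ\|=o_P(\sqrt{p/n})+O_P(p^{-1/2}),
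$$

so $\hat b_k$ satisfies (D.5).

**Step 5: Comparison of the laws.** The Kullback–Leibler divergence between $\pi_R$ and $\pi_{\hat R}$ is $O(n\|R-\hat R\|^2)=o_P(1)$.

Under (I), let $\ell$ and $\hat\ell$ be the unnormalised log-densities of $r_k/\sigma_k$ under $Q$ and $\tilde\Pi$. Step 3 of Appendix A confines both laws to a compact subset of $\mathbb R\setminus\{0\}$, up to negligible mass. For normal $g$, they depend on the loadings only through the sums in (D.5). Hence $\ell-\hat\ell$ and its derivative are $o_P(\sqrt n)$ on that set.

Moreover, up to a constant, $(\hat\ell+J_k)/n$ tends to zero there with its first two derivatives, and $J_k'''=O(n)$. By (8), $\hat\ell$ has a maximiser $\hat s$ with

$$
-Cn(s-\hat s)^2\le\hat\ell(s)-\hat\ell(\hat s)\le-cn(s-\hat s)^2.
$$

The difference $\ell-\hat\ell$, centred at $\hat s$, is $o_P(\sqrt n)|s-\hat s|$. Dominated convergence in the variable $\sqrt n(s-\hat s)$ shows that the two laws are within $o_P(1)$ in total variation.

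Under (S), the factor $|s|^{d_k+q}$ in (A.7) tends to one in mean under the Student kernel. Replacing $m_k$ by $\hat m_k$ changes that kernel by $o_P(1)$ in total variation.

In both cases $(r,\tilde B,\tilde\psi,\chi/n)$ concentrates at a point under $Q$. The deleted factors $\omega$ and $H$ are bounded, positive, and continuous, and under (S) the variables $\xi$ are independent of the rest and confined to a compact set. Restoring these factors therefore changes the law of $(r,\tilde B,\tilde\psi)$ by $o_P(1)$. Averaging over the posterior of $(u,b)$ completes the proof. ∎

## E Proof of Corollary 4.2 (Calibration)

By Appendix D, we may replace $(\hat R,\hat m)$ in $\tilde\Pi$ by $(R^\circ,m^\circ)$.

The oracle's likelihood is a product of fixed-dimensional Gaussian regressions with distinct parameters: each marker on its factor, and each factor on its parents. Under (S), the laws $\mathcal M_k$ and $\pi_{R^\circ}$ are the usual Student, normal, and inverse-$\chi^2$ posteriors of those regressions. They are asymptotically normal in total variation, centred at the maximum likelihood estimates, with the inverse information as covariance. The map (2) is a local diffeomorphism from $(r,\tilde B,\tilde\psi)$ to $(r,B,\psi)$, which gives (a).

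For (b), $r_k$ concentrates near $\sigma_k$. There the second derivative of its log-density is $-(n/\theta_k^0)\{1+o_P(1)\}$, while $(\log\mathcal L_k)'=-D_k/\sigma_k+o_P(p)$. Thus $r_k$ is asymptotically normal with variance $\theta_k^0/n$ and mean

$$
m_k^\circ-\frac{\theta_k^0D_k}{n\sigma_k}+o_P(p/n).
$$

Now $\log\psi_k=2\log r_k+\log\tilde\psi_k$, and the last term is asymptotically independent of $r_k$, with variance $2/n$. This gives the stated posterior law.

The oracle estimator $\log\hat\psi_k$ is asymptotically normal about $\log\psi_k^0$ with the same variance. If $|D_k|\ge cp$, the posterior is displaced from it by order $p/\sqrt n$ standard deviations, and the coverage statements follow. ∎
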